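\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\onecolumn

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{DRAG Revisited: A Short Convergence Proof for Divergence-based Aggregation on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-based adaptive aggregation (DRAG) is a federated learning method that pulls every local update toward a reference direction before averaging. Zhu, Zhang, Liu and Wang bounded its average squared gradient norm on smooth non-convex problems. Their proof expands the aggregation rule, estimates the pieces separately and imports a client-drift lemma. In this work, we give a short, self-contained proof of their theorem, with the same assumptions, stepsizes and constants. The proof follows one randomly chosen worker and charges every error to one number, the largest root-mean-square displacement of that worker during a round. The triangle inequality bounds this number directly. The same argument shows that the error caused by dragging is quadratic, rather than linear, in the dragging parameter, and a two-worker example shows that this order is exact.
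\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server (PS) trains a model on data held by many workers. To save communication, each worker takes several steps of stochastic gradient descent (SGD) between two uploads, as in federated averaging (FedAvg) \cite{mcmahan}. On heterogeneous data, these steps carry the local models away from each other. The DRAG algorithm of Zhu, Zhang, Liu and Wang \cite{drag} counters this drift by pulling the uploaded updates toward a common direction, with a strength set by a parameter $c$.

Our subject is the convergence theorem for DRAG \cite[Theorem 1]{drag}. Its proof has to meet two challenges.

\textbf{Challenge 1: Nonlinear aggregation.} A dragged update depends nonlinearly on the local update, and also on the whole training history. In \cite{drag}, the rule is expanded and the first-order term of the descent inequality is split into three parts, each with its own estimate. We leave the rule unexpanded. It is enough to know that dragging does not lengthen an update and moves it by at most $4c$ times its length.

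\textbf{Challenge 2: Client drift.} Local gradients are evaluated away from the global model. In \cite{drag}, this takes three further estimates: one for the second moment of the aggregate, one for the sum of the gradients along a local path, and the drift lemma of \cite{reddi}, which is proved by unrolling a recursion. We use the fact that an uploaded update is itself the drift at the last local step. Hence the largest drift $D$ controls the bias of the local steps, the dragging error and the second moment at once. An inequality of the form $D\le a+\eta LU D$ then bounds $D$.

\textbf{Our contributions:}
\begin{itemize}
\item We prove \cite[Theorem 1]{drag} at full strength from one decomposition of one local path. The proof needs no auxiliary lemma, no recursion over local steps and no property of the reference direction.
\item With no additional argument, we obtain a wider range of $c$ and a stepsize-independent error of order $c^2$ in place of $c$.
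\item We show by an example that the order $c^2$ is attained and that some restriction on $c$ is necessary.
\end{itemize}

\section{Related Works}

We first discuss the analyses of DRAG, and then the origins of the techniques used here.

The algorithm and the theorem are due to \cite{drag}. The extended treatment \cite{xiao} states a bound of the same form under the same stepsize condition, and also covers a Byzantine-resilient variant. Its residual term is again linear in $c$ and contains the combination $\sigma_L^2+6U\sigma_G^2$ familiar from \cite[Lemma 3]{reddi}. Our comparison of proof steps refers to \cite{drag}; with \cite{xiao} we compare statements only.

One line of work studies client drift in FedAvg and its relatives. The analyses in \cite{scaffold,reddi} use a recursion over local steps. An alternative is to bound the drift by a small multiple of itself and rearrange. This is done for sums of squared deviations in \cite{rr} and \cite[Lemma C.2]{fedshuffle}, and it parallels the classical short-time estimate for differential equations with a Lipschitz right-hand side. We borrow this idea and apply it to a maximum of root-mean-square norms that includes the endpoint of the path. Finer analyses of FedAvg, such as \cite{abc}, obtain a speedup in the number of sampled workers. No such speedup is asserted in \cite[Theorem 1]{drag} or here.

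A second line concerns SGD with biased gradients. Ajalloeian and Stich \cite{biased} show that a bias proportional to the gradient can be absorbed in the descent term, while an additive bias leaves an error of the order of its square. Our descent step follows this standard pattern. What we add is the reduction of DRAG to a single drift quantity, in a form accurate enough to recover the constants of \cite{drag}. None of the cited results is used in the proof.

Sections III and IV recall the model and the algorithm. Section V states the theorem, Section VI gives the example and Section VII concludes. The proof is in the Appendix.

\section{System Model}

Each worker $m\in\mathcal{M}=\{1,\dots,M\}$ holds a finite dataset $\mathcal{D}_m$. The goal is to minimize
\begin{align}
f(\bt)=\frac1M\sum_{m\in\mathcal M}F_m(\bt),\qquad F_m(\bt)=\E_{z\sim\mathcal D_m}[F_m(\bt;z)],
\end{align}
over $\bt\in\mathbb R^d$, starting from a fixed $\bt^0$. In round $t$, a set $\mathcal S^t$ of $S$ workers is chosen uniformly at random, independently of the past. Each $m\in\mathcal S^t$ starts at $\bt_m^{t,0}=\bt^t$ and takes $U$ steps with stepsize $\eta>0$ and batch size $B$:
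\begin{align}
\bt_m^{t,u+1}=\bt_m^{t,u}-\frac{\eta}{B}\sum_{b=1}^B\nabla F_m(\bt_m^{t,u};z_{m,b}^{t,u}),\qquad u=0,\dots,U-1.\label{local}
\end{align}
Every $z_{m,b}^{t,u}$ is a fresh independent sample from $\mathcal D_m$. The local update of worker $m$ is $\mathbf g_m^t=\bt_m^{t,U}-\bt^t$. Since the datasets are finite, all expectations below are finite.

\section{The DRAG Algorithm}

We recall the algorithm of \cite{drag} in the attack-free setting, which is the setting of the theorem.

\subsection{Definitions}

\subsubsection{Reference Direction}
Let $\Delta^t$ be the global update in round $t$ and fix $\alpha\in(0,1]$. Then
\begin{align}
\mathbf r^0=\frac1S\sum_{m\in\mathcal S^0}\mathbf g_m^0,\qquad \mathbf r^t=(1-\alpha)\mathbf r^{t-1}+\alpha\Delta^{t-1}\quad(t\ge1).\label{ref}
\end{align}

\subsubsection{Degree of Divergence}
For a parameter $c\in[0,1]$, set
\begin{align}
\lambda_m^t=c\left(1-\frac{\langle\mathbf g_m^t,\mathbf r^t\rangle}{\|\mathbf g_m^t\|\|\mathbf r^t\|}\right)\in[0,2c].
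\end{align}

\subsubsection{Vector Manipulation}
The dragged update is
\begin{align}
\mathbf v_m^t=(1-\lambda_m^t)\,\mathbf g_m^t+\lambda_m^t\,\frac{\|\mathbf g_m^t\|}{\|\mathbf r^t\|}\,\mathbf r^t.\label{vm}
\end{align}
If $\mathbf g_m^t$ or $\mathbf r^t$ is zero, the angle is undefined and we take $\mathbf v_m^t=\mathbf g_m^t$.

\subsection{Algorithm Description}

\textbf{Step 1:} The workers in $\mathcal S^t$ receive $\bt^t$.

\textbf{Step 2:} They run \eqref{local} and upload $\mathbf g_m^t$.

\textbf{Step 3:} The PS forms $\Delta^t=\frac1S\sum_{m\in\mathcal S^t}\mathbf v_m^t$ and sets $\bt^{t+1}=\bt^t+\Delta^t$.

The last update is misprinted with a minus sign in the algorithm description of \cite{drag}. The plus sign is the one used in its proof and in \cite{xiao}.

\section{Convergence Analysis of DRAG}

We work under the two assumptions of \cite{drag}.

\textbf{Assumption 1} (Smoothness and Lower Bound) \textit{Every $\nabla F_m$ is $L$-Lipschitz, and $f\ge f^*$ on $\mathbb R^d$.}

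\textbf{Assumption 2} (Noise and Heterogeneity) \textit{For all $m$ and $\bt$, with $z\sim\mathcal D_m$, we have $\E[\nabla F_m(\bt;z)]=\nabla F_m(\bt)$ and}
\begin{align}
\E\|\nabla F_m(\bt;z)-\nabla F_m(\bt)\|^2\le\sigma_L^2,\qquad \|\nabla F_m(\bt)-\nabla f(\bt)\|^2\le\sigma_G^2.
\end{align}

\textbf{Theorem 1} (Zhu, Zhang, Liu and Wang \cite{drag}) \textit{Let Assumptions 1 and 2 hold, let $\eta\le\frac1{8LU}$, and let $\gamma$ be any number with}
\begin{align}
0<\gamma\le\Gamma:=\frac{1-3c}{2}-\left(5c+\frac{\eta LU}{2}\right)\left(90U^2L^2\eta^2+3\right)-15(1-c)L^2U^2\eta^2.\label{Gamma}
\end{align}
\textit{Then for every $T\ge1$,}
\begin{align}
A_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bt^t)\|^2\le\frac{f(\bt^0)-f^*}{\gamma\eta UT}+V,\label{main}
\end{align}
\textit{where $V_1=\sigma_L^2+6U\sigma_G^2$ and}
\begin{align}
V=\frac1\gamma\left[\frac{4c\sigma_L^2}{BU}+\frac{\eta L\sigma_L^2}{2B}+\left(\frac{5c}{U}+\frac{\eta L}{2}\right)\left(15U^2L^2\eta^2V_1+3U\sigma_G^2\right)+\frac{5(1-c)L^2\eta^2}{2}V_1\right].\label{V}
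\end{align}

\textbf{Remark 1.} The statement in \cite{drag} asks for some positive $\gamma<\Gamma$, which presupposes $\Gamma>0$. We prove the bound for every such $\gamma$. The expectation in \eqref{main} is specified there in the sentence before the theorem. The last summand of \eqref{V} has an extra factor $U$ in the appendix of \cite{drag}. Our proof discards both terms containing $V_1$, so it covers either version.

\textbf{Remark 2.} Put
\begin{align}
\sigma^2=\sigma_G^2+\frac{\sigma_L^2}{BU}.
\end{align}
The proof passes through inequality \eqref{master}, whose derivation needs only $c\le1/2$ and $\eta LU<1$. If $c\le1/8$ and $\eta LU\le1/8$, the coefficient on its left side is at least $\frac{147}{256}-\frac{29}{64}>\frac19$, so
\begin{align}
A_T\le\frac{9\,(f(\bt^0)-f^*)}{\eta UT}+9\left(\frac{\eta LU}{2}+(\eta LU+4c)^2\right)\sigma^2.\label{sharp}
\end{align}
This range includes the value $c=0.1$ used for CIFAR-10 in \cite{drag}, whereas $\Gamma>0$ forces $c<1/33$. Taking $\eta=1/(8LU\sqrt T)$ and $c\le T^{-1/4}/8$ gives $A_T=\mathcal O(1/\sqrt T)$.

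\section{An Exactly Solvable Example}

This section examines the role of $c$. It is not needed for the proof of Theorem 1.

\subsection{Setting Up}
Take $d=1$, $M=S=2$, $U=1$ and exact gradients, with $F_{1}(\theta)=\theta^2/2+\sigma_G\theta$ and $F_{2}(\theta)=\theta^2/2-\sigma_G\theta$, where $\sigma_G>0$. Then $f(\theta)=\theta^2/2$, and both assumptions hold with $L=1$. Let $\eta\le1/8$ and $\theta^0=-\sigma_G/2$, so that $r^0>0$. While $r^t>0$, rule \eqref{vm} keeps positive updates and multiplies negative ones by $1-4c$. Hence
\begin{align}
\Delta^t=\begin{cases}\eta\left(2c\sigma_G-(1-2c)\theta^t\right),&|\theta^t|\le\sigma_G,\\ \eta(4c-1)\theta^t,&\theta^t\ge\sigma_G.\end{cases}\label{example}
\end{align}
By \eqref{ref}, the reference direction stays positive as long as the global updates do.

\subsection{Performance Analysis}
For $0<c\le1/4$, put $\theta^\infty=2c\sigma_G/(1-2c)\in(0,\sigma_G]$. By induction, $\Delta^t>0$ and
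\begin{align}
\theta^t=\theta^\infty-\left(1-\eta(1-2c)\right)^t(\theta^\infty-\theta^0)
\end{align}
for all $t$. Thus $A_T\to(\theta^\infty)^2\ge4c^2\sigma_G^2$ whenever $\eta T\to\infty$, and the order $c^2$ in \eqref{sharp} is exact. In particular, the $\mathcal O(1/\sqrt T)$ rate mentioned after the theorem in \cite{drag} requires $c$ to decrease with $T$.

For $c>1/4$, \eqref{example} gives $\Delta^t\ge\eta\sigma_G\min\{1,4c-1\}$ in every round, so $A_T\to\infty$. Therefore no bound of the form \eqref{main} can hold for all $c\in[0,1]$.

\section{Conclusion}

The convergence theorem for DRAG follows from one bound on the displacement of a random worker. The aggregation rule enters only through the two inequalities \eqref{geometry}, so the proof applies to any modification of the local updates that satisfies them. Like the original theorem, the result limits the harm that dragging can do. Explaining the gains over FedAvg observed in \cite{drag} would require an argument that uses the quality of the reference direction.

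\appendix

\subsection{Proof of Theorem 1}

Write $h=\eta U$ and $x=Lh\le1/8$. Dropping nonpositive terms from \eqref{Gamma} and nonnegative terms from \eqref{V} gives
\begin{align}
0<\gamma\le\frac{1-3x-33c}{2},\qquad \gamma V\ge\left(\frac x2+c\right)\sigma^2.\label{constants}
\end{align}
In particular $c<1/33$. So \eqref{vm} is a convex combination of two vectors of length $\|\mathbf g_m^t\|$, with weight at most $2c$ on the second, and
\begin{align}
\|\mathbf v_m^t\|\le\|\mathbf g_m^t\|,\qquad\|\mathbf v_m^t-\mathbf g_m^t\|\le4c\,\|\mathbf g_m^t\|.\label{geometry}
\end{align}

\textbf{One random worker.} Fix $t$ and condition on all earlier rounds. Draw $m$ uniformly from $\mathcal S^t$, independently of the samples. Then $m$ is uniform on $\mathcal M$, and $\Delta^t$ is the mean of $\mathbf v_m^t$ over this extra draw. Let $\rms{X}=(\E\|X\|^2)^{1/2}$, where the expectation includes the draw, and set
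\begin{align}
G=\|\nabla f(\bt^t)\|,\qquad D=\max_{0\le u\le U}\rms{\bt_m^{t,u}-\bt^t}.\notag
\end{align}
Let $\bxi_j$ be the mini-batch gradient of worker $m$ at step $j$ minus $\nabla F_m(\bt_m^{t,j})$. By \eqref{local},
\begin{align}
\bt_m^{t,u}-\bt^t=\underbrace{-\eta\sum_{j<u}\left(\nabla F_m(\bt^t)+\bxi_j\right)}_{\mathbf a_u}+\underbrace{\eta\sum_{j<u}\left(\nabla F_m(\bt^t)-\nabla F_m(\bt_m^{t,j})\right)}_{\mathbf e_u}.\label{split}
\end{align}
By Assumption 2, $\nabla F_m(\bt^t)$ has mean $\nabla f(\bt^t)$ and second moment at most $G^2+\sigma_G^2$. Given $m$ and the samples before step $j$, the noise $\bxi_j$ has mean zero and second moment at most $\sigma_L^2/B$. It is therefore orthogonal in mean square to $\nabla F_m(\bt^t)$ and to the earlier noises. For $u\le U$, this gives
\begin{align}
\E[\mathbf a_U]=-h\nabla f(\bt^t),\qquad\rms{\mathbf a_u}^2\le\eta^2\left(u^2(G^2+\sigma_G^2)+\frac{u\sigma_L^2}{B}\right)\le h^2(G^2+\sigma^2).\label{frozen}
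\end{align}
By Assumption 1, $\rms{\mathbf e_u}\le\eta uLD\le xD$. The triangle inequality in \eqref{split}, maximized over $u$, now yields
\begin{align}
D\le h\sqrt{G^2+\sigma^2}+xD,\qquad\text{that is,}\qquad D\le\frac{h\sqrt{G^2+\sigma^2}}{1-x}.\label{drift}
\end{align}
Since $\mathbf g_m^t=\mathbf a_U+\mathbf e_U$ is the displacement at $u=U$, \eqref{geometry} gives
\begin{align}
\rms{\mathbf v_m^t}\le D,\qquad\rms{\mathbf v_m^t-\mathbf a_U}\le(x+4c)D.\label{error}
\end{align}

\textbf{Descent.} With $q=\frac x2+(x+4c)^2$, we obtain
\begin{align}
\E[f(\bt^{t+1})]-f(\bt^t)
&\overset{(a1)}{\le}\left\langle\nabla f(\bt^t),\E[\mathbf v_m^t]\right\rangle+\frac L2\rms{\mathbf v_m^t}^2\notag\\
&\overset{(a2)}{\le}-hG^2+(x+4c)GD+\frac{x}{2h}D^2\notag\\
&\overset{(a3)}{\le}-\frac34hG^2+\frac qhD^2\notag\\
&\overset{(a4)}{\le}-\frac34hG^2+\frac{qh}{(1-x)^2}(G^2+\sigma^2),\notag
\end{align}
where $(a1)$ is the $L$-smoothness of $f$, followed by Jensen's inequality for the draw of $m$; $(a2)$ uses the mean in \eqref{frozen}, the bounds \eqref{error} and the Cauchy--Schwarz inequality; $(a3)$ is $Gy\le hG^2/4+y^2/h$ with $y=(x+4c)D$; and $(a4)$ is \eqref{drift}.

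Take full expectations, sum over $t<T$ and multiply by $(1-x)^2/(hT)$. Since $f\ge f^*$ and $(1-x)^2\le1$,
\begin{align}
\left(\frac34(1-x)^2-q\right)A_T\le\frac{f(\bt^0)-f^*}{hT}+q\sigma^2.\label{master}
\end{align}

\textbf{Constants.} We have $x+4c\le\frac18+\frac4{33}<\frac14$, so $q\le\frac x2+\frac{x+4c}{4}=\frac{3x}4+c$. By \eqref{constants},
\begin{align}
\frac34(1-x)^2-q\ge\frac34-\frac{9x}4-c\ge\frac32\gamma,\qquad q\sigma^2\le\frac32\gamma V.\notag
\end{align}
Inserting these bounds in \eqref{master} and dividing by $\frac32\gamma$ gives
\begin{align}
A_T\le\frac23\cdot\frac{f(\bt^0)-f^*}{\gamma\eta UT}+V,\notag
\end{align}
which implies \eqref{main}. \hfill$\blacksquare$

\end{document}
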